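\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\setlist*[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cp}{cap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\hK}{\widehat K}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Vc}{\mathcal{V}}

\title{Moment Conditioning with Many Instruments:\\
Prediction from a Trimmed Information Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

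\begin{document}
\maketitle

\begin{abstract}
The Gibbs conditioning principle says that a block selected from a
moment-conditioned sample behaves as a sample from the information
projection. We find what replaces it when a conditional moment restriction is
imposed through $d=o(n)$ instruments, however narrow the moment window. We
assume a scalar residual whose conditional density lies between a Gaussian and
an exponential envelope, and a projecting tilt that the instruments
approximate uniformly. The block law is then close in total variation to a
mixture of product laws. Each factor is the projection restricted to a set of
covariates, and the set nearly solves a minimum-volume ellipsoid problem. The
constant in the bound depends only on the envelopes. The trimming can persist
in the limit. For local bases with convergent leverage it removes the
high-leverage region. For polynomials, a bounded covariate density and nearly
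exact conditioning, it balances probability against capacity. In particular,
with $d$ monomials and $d^2/(2n)\to\kappa\in(0,1)$, a standard normal
covariate is predicted to be a truncated normal of variance $1-\kappa$,
although the reference law already satisfies every restriction. When the
sample Gram matrix is invertible, studentizing the window restores the
untrimmed projection for all $d=o(n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{PZa} turn moment restrictions into predictions by conditioning. An
independent ensemble of size $n$ is drawn from a reference law $Q$, its
empirical moments are required to lie in a small window about their target,
and the prediction is the conditional law of $m$ selected members. On a fixed
finite partition they bound the distance from this law to independent sampling
from the information projection $P^*$. Their constants depend on the
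partition, and they identify uniformity in dimension and block size as the
main open issue.

Uniformity matters especially for a conditional restriction $\E(Y\mid Z)=0$,
where $Y$ is a residual and $Z$ a covariate. Such a restriction is imposed
through the moments $\E\{Y\phi(Z)\}=0$, and the number $d$ of instruments in
$\phi$ must grow with $n$ if all of it is to be used \citep{DIN,CSS}. We ask
whether conditioning then still leads to $P^*$, and if not, where it leads.

It need not lead to $P^*$. Let $Y$ and $Z$ be independent standard normal
variables under $Q$, so that $P^*=Q$. Condition on
\[
\sum_{i=1}^n Y_iZ_i^{\,j}=0\qquad(j=0,\ldots,d-1),
\]
up to a tolerance smaller than every exponential in $d$, and let
$d^2/(2n)\to\kappa\in(0,1)$. The selected observations become independent, but
each covariate follows a normal law \emph{truncated to a bounded interval}
(Corollary~\ref{cor:gauss}). The reason is that crowded covariates make the
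instruments nearly collinear, so that the moment equations are easier to
satisfy. With many instruments this gain can repay the large-deviation cost of
crowding.

Our main result describes this mechanism for arbitrary instruments, on an
arbitrary covariate space and with arbitrarily narrow windows. It assumes
two-sided bounds on the conditional density of the residual, and uniform
approximability of the projecting tilt. The block law is then close to a
mixture of products of \emph{trimmed projections} $P^*(\,\cdot\mid Z\in K)$,
and the mixing law concentrates on the near-maximizers of an explicit
variational problem (Theorem~\ref{thm:main}). When $Q$ satisfies the
restriction, the error is at most $C\{md\log(en/d)/n\}^{1/2}$, with $C$
depending only on the density bounds.

We evaluate the variational problem in two regimes. In the first, the window
is $e^{-\ell}$ times the size of the ordinary moment fluctuation and
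$d\ell\asymp n$. For local bases, and for polynomials of degree much larger
than $\ell$ on a compact set, the retained region is a sublevel set of the
limiting leverage, provided that this limit exists and has a continuous
distribution (Theorem~\ref{thm:leverage}). In the second, the instruments are
polynomials of degree $k$ in $s$ covariates with bounded density, and the
conditioning is nearly exact. The outcome is decided by
$\kappa=\lim\binom{k+s}{s+1}/n$. There is no trimming if $\kappa=0$, the
retained set solves a problem of potential theory if $0<\kappa<1$, and its
volume vanishes if $\kappa>1$ (Theorem~\ref{thm:capacity}). By contrast, under
the same assumptions on $Q$, studentizing by an invertible sample Gram matrix
gives $P^*$ for all $d=o(n)$ (Theorem~\ref{thm:student}).

Conditional limit theorems for a fixed constraint go back to \citet{VC} and
\citet{Csiszar}; \citet{DF} and \citet{DZ} treat growing blocks. Shrinking
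windows are studied by \citet{CG}, who allow Banach-valued moments with windows
of order at least $n^{-1/2}$, and by \citet{PZa,PZb} on finite alphabets.
\citet{GV} treat a fixed number of exact linear constraints. These results
all lead to entropy projections. In growing dimension, the saddlepoint
approximation of \citet{Katsevich} controls the density of a sum when
$d^2=o(n)$, under exponential-moment and Fourier conditions.
Theorem~\ref{thm:main} imposes no moment condition on the instruments. To our
knowledge, the trimmed representation and its two limits are new.

Several ingredients are known. The determinant responsible for trimming is the
coarea factor of constrained dynamics \citep{Fixman} and of Bayesian moment
models \citep{BSS}. For fixed $n$ and $d$, singularities of equations like
those above appear in singular learning theory \citep{Aoyagi}. Our proof joins
the entropy argument of \citet{Csiszar} to sample compression \citep{FW}, the
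exchange argument of optimal design \citep{Fedorov,Madan}, and a density bound
of \citet{RV}. The resulting criterion is a penalized form of the
minimum-volume ellipsoid of \citet{Rousseeuw}.

Section~\ref{sec:setup} sets up the problem and \S\,\ref{sec:main} proves the
representation. The two limits are in
\S\S\,\ref{sec:leverage}--\ref{sec:capacity}, studentized windows in
\S\,\ref{sec:student}, examples in \S\,\ref{sec:examples} and limitations in
\S\,\ref{sec:discussion}. The Appendix lists the notation and contains the
remaining proofs.

\section{The Many-Instrument Predictive Problem}\label{sec:setup}

\subsection{Reference Law and Projection}

An observation is $X=(Z,Y)$, with $Z$ in a measurable space and $Y$ real. The
reference law of $X$ is $Q$.

\begin{assumption}\label{ass:main}
For a measurable function $\lambda$ and a constant $I^*$, the measure
\[
P^*(dz,dy)=e^{I^*+\lambda(z)y}\,Q(dz,dy)
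\]
is a probability of the form $\nu(dz)\,g_z(y)\,dy$. There is $B\ge1$ such
that, for all $z$ and $y$, the probability densities $g_z$ satisfy
\begin{equation}\label{eq:envelope}
\int y\,g_z(y)\,dy=0,\qquad B^{-1}e^{-By^2}\le g_z(y)\le Be^{-|y|/B}.
\end{equation}
\end{assumption}

Thus $P^*$ is the information projection of $Q$ onto the laws with
$\E(Y\mid Z)=0$, and $I^*=\KL(P^*\|Q)$. If $Q$ satisfies the restriction then
$\lambda=0$ and $P^*=Q$. Throughout, $C$ denotes a constant depending only on
$B$, whose value may change. Jensen's inequality and a second-order expansion
give
\begin{equation}\label{eq:mgf}
1\le\int e^{\beta y}g_z(y)\,dy\le e^{C\beta^2}\qquad\{|\beta|\le 1/(2B)\}.
\end{equation}

\subsection{Moment Windows and the Block Law}

Let $\phi$ be a measurable map from the covariate space to $\R^d$. We always
take $n\ge4d$. For a positive definite matrix $\Gamma$, define
\begin{equation}\label{eq:event}
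S_n=\sum_{i=1}^nY_i\,\phi(Z_i),\qquad
E_n=\{S_n^\top\Gamma^{-1}S_n\le d\}.
\end{equation}
The Euclidean window $\|S_n/n\|\le\eta$ of \citet{PZa} corresponds to
$\Gamma=(n^2\eta^2/d)I$. The predictive law $\mu_{n,m}$ is the law of
$(X_1,\ldots,X_m)$ under $Q^{\otimes n}(\,\cdot\mid E_n)$.

Choose $b\in\R^d$ with
$\delta=\sup_z|\lambda(z)-b^\top\phi(z)|\le1/(4B)$; we assume throughout that
this is possible. Errors will be measured by
\begin{equation}\label{eq:Delta}
\Delta=d\log(en/d)+n\delta^2+(d\,b^\top\Gamma b)^{1/2}.
\end{equation}
Narrowing the window never increases $\Delta$. If $\lambda=0$ we take $b=0$,
and then $\Delta=o(n)$ exactly when $d=o(n)$. In asymptotic statements $Q$ is
fixed, while $d$, $\phi$, $\Gamma$ and $b$ depend on $n$.

\subsection{Trimming Sets}

For a set $K$ of covariates with $\nu(K)>0$, the \emph{trimmed projection} is
$P_K^*=P^*(\,\cdot\mid Z\in K)$. The relevant sets are preimages of
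ellipsoids. For a symmetric matrix $A\succeq\Gamma$ and $t>0$, put
\begin{equation}\label{eq:F}
K_A=\{z:\phi(z)^\top A^{-1}\phi(z)\le1\},\qquad
F_t(A)=t\log\nu(K_A)-\tfrac12\log\det(\Gamma^{-1}A),
\end{equation}
and let $\Psi_t=\sup_{A\succeq\Gamma}F_t(A)$. The first term of $F_t$ is the
log-probability that $t$ covariates all fall in $K_A$. The second measures the
remaining cost of meeting the window.

Put $r=2d-1$, and for covariates $u=(u_1,\ldots,u_r)$ write
$A(u)=\Gamma+\sum_j\phi(u_j)\phi(u_j)^\top$. Let $\widehat J$ maximize
$\det A(Z_J)$ over the subsets $J\subset\{1,\ldots,n\}$ of size $r$, with ties
broken uniformly at random. Set $\widehat A=A(Z_{\widehat J})$ and
$\hK=K_{\widehat A}$. The law of $\widehat A$ in the conditioned ensemble is
denoted by $\Pi$.

\section{Predictive Trimming}\label{sec:main}

\subsection{Compression and Window Probabilities}

The first lemma shows that $r$ observations determine both a set containing
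all the covariates and, to sufficient accuracy, their Gram determinant.

\begin{lemma}[Compression]\label{lem:compress}
Let $v_1,\ldots,v_N\in\R^d$ with $N\ge r$, let $\Gamma$ be positive definite,
and write $A_J=\Gamma+\sum_{i\in J}v_iv_i^\top$.
\begin{enumerate}
\item If $J$ maximizes $\det A_J$ among sets of size $r$, then
$v_i^\top A_J^{-1}v_i\le1$ for all $i\le N$.
\item If $A\succeq\Gamma$ and $v_i^\top A^{-1}v_i\le1$ for all $i\le N$, then
$\det A_{\{1,\ldots,N\}}\le(1+N/d)^d\det A$.
\end{enumerate}
\end{lemma}

The second evaluates the probability of the window given the covariates. It
must hold for every design, since ill-conditioned designs are the ones that
conditioning favours.

\begin{lemma}[Window probability]\label{lem:window}
Let $Y_1,\ldots,Y_N$ be independent with densities satisfying
\eqref{eq:envelope}. Let $v_i\in\R^d$ and $|\beta_i|\le\delta\le1/(2B)$, and
put
\[
S=\sum_iY_iv_i,\qquad R=\sum_i\beta_iY_i,\qquad
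D=\det\Bigl(I+\sum_iv_iv_i^\top\Bigr)^{-1/2}.
\]
Then, for every $a\in\R^d$,
\[
\E\bigl[e^{-R}\ind\{\|a+S\|^2\le d\}\bigr]\le e^{C(d+N\delta^2)}D,\qquad
\E\bigl[e^{-R}\ind\{\|S\|^2\le d\}\bigr]\ge e^{-C(d+N\delta^2)}D .
\]
\end{lemma}

Both lemmas are proved in the Appendix, \S\,\ref{app:lemmas}.

\subsection{Main Results}

\begin{theorem}[Trimmed representation]\label{thm:main}
Let Assumption~\ref{ass:main} hold, with $n\ge4d$ and $\delta\le1/(4B)$. In
the conditioned ensemble, almost surely $\nu(\hK)>0$ and all $n$ covariates
lie in $\hK$. With $C$ depending only on $B$:
\begin{enumerate}
\item for $1\le m\le n$,
\[
\Bigl\|\mu_{n,m}-\int(P^*_{K_A})^{\otimes m}\,\Pi(dA)\Bigr\|_{\TV}
\le C\Bigl(\frac{m\Delta}{n}\Bigr)^{1/2};
\]
\item for $t\ge0$,
\[
\Pi\{A:F_{n-r}(A)\le\Psi_n-C\Delta-t\}\le e^{-t};
\]
\item the probability of the moment event satisfies
\[
\Psi_n-C\Delta\le\log Q^{\otimes n}(E_n)+nI^*\le\Psi_{n-r}+C\Delta .
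\]
\end{enumerate}
\end{theorem}

\begin{proof}
All covariates lie in $\hK$ by Lemma~\ref{lem:compress}(i). Put
$\beta=\lambda-b^\top\phi$, and for a sequence $x$ of observations put
$R(x)=\sum_i\beta(z_i)y_i$. Relative to $(P^*)^{\otimes n}$, the conditioned
ensemble has density $\omega/\Xi$, where
\[
\omega=\ind_{E_n}\exp\{-b^\top S_n-R(X_{1:n})\},\qquad
\Xi=e^{nI^*}Q^{\otimes n}(E_n).
\]
On $E_n$ the Cauchy--Schwarz inequality gives $|b^\top S_n|\le\Delta$.

\medskip\noindent\textit{Step 1: the normalizing constant.}
Apply Lemma~\ref{lem:window} with $v_i=\Gamma^{-1/2}\phi(Z_i)$, and then
Lemma~\ref{lem:compress}(ii). Whenever $A\succeq\Gamma$ and all $Z_i$ lie in
$K_A$, we obtain
\[
\E_{P^*}(\omega\mid Z_{1:n})\ge e^{-C\Delta}\det(\Gamma^{-1}A)^{-1/2}.
\]
Integrate this first with $A$ fixed, and then with $A=A(Z_1,\ldots,Z_r)$, for
which $K_A$ automatically contains $Z_1,\ldots,Z_r$. The results are
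\begin{equation}\label{eq:normalizer}
\Xi\ge e^{\Psi_n-C\Delta}>0,\qquad
\Xi\ge e^{-C\Delta}W,\qquad
W=\int e^{F_{n-r}\{A(u)\}}\,\nu^{\otimes r}(du).
\end{equation}

\medskip\noindent\textit{Step 2: removing the selected residuals.}
Let $q(u,x)$ be the density of $(Z_{\widehat J},X_{\widehat J^c})$ in the
conditioned ensemble, relative to
$\nu^{\otimes r}\otimes(P^*)^{\otimes(n-r)}$, each group being listed in order
of index. There are $\binom nr\le e^{2\Delta}$ possible values $J$ of
$\widehat J$. The event $\widehat J=J$ does not involve the residuals, and it
forces the covariates of $x$ to lie in $K_{A(u)}$. Integrate $\omega$ over the
$r$ residuals $Y_J$, using the upper bound of Lemma~\ref{lem:window} with the
contribution of $x$ as the shift $a$. This gives
\begin{equation}\label{eq:density}
q(u,x)\le\frac{e^{C\Delta}}{\Xi}\,\det\{\Gamma^{-1}A(u)\}^{-1/2}\,
e^{-R(x)}\prod_{i=1}^{n-r}\ind\{z_i\in K_{A(u)}\}.
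\end{equation}
By \eqref{eq:mgf}, the marginal density of $u$ is at most
$e^{C\Delta}\,\Xi^{-1}e^{F_{n-r}\{A(u)\}}$. It vanishes where
$\nu(K_{A(u)})=0$. Together with the first bound in \eqref{eq:normalizer}, this
proves (ii). Since the marginal density integrates to one, (iii) follows as
well, and $W>0$.

\medskip\noindent\textit{Step 3: entropy.}
Consider the probability measure
\[
W^{-1}e^{F_{n-r}\{A(u)\}}\,\nu^{\otimes r}(du)\;
(P^*_{K_{A(u)}})^{\otimes(n-r)}(dx).
\]
By \eqref{eq:normalizer} and \eqref{eq:density}, the law of $(u,x)$ has density
at most $e^{C\Delta-R(x)}$ relative to it. By \eqref{eq:mgf} and
$2\delta\le1/(2B)$, this density has second moment at most $e^{C\Delta}$.
Relative entropy is at most the logarithm of the second moment, so the chain
rule gives
\[
\E\,\KL\bigl\{\mathrm{Law}(x\mid u)\,\big\|\,
(P^*_{K_{A(u)}})^{\otimes(n-r)}\bigr\}\le C\Delta .
\]

\medskip\noindent\textit{Step 4: passing to a block.}
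We may suppose that $m\Delta/n\le1/2$, since otherwise (i) is trivial. Then
$m\le n/2\le n-r$. Given $u$, the sequence $x$ is exchangeable. Entropy
relative to a product law is superadditive over disjoint blocks, and $x$
contains at least $n/(4m)$ disjoint blocks of length $m$. The first such block
therefore has expected relative entropy at most $Cm\Delta/n$. By the Pinsker
and Jensen inequalities, its law is within $C(m\Delta/n)^{1/2}$ of the mixture
in (i). This block equals $(X_1,\ldots,X_m)$ unless $\widehat J$ meets
$\{1,\ldots,m\}$. By symmetry that event has probability at most
$mr/n\le2m\Delta/n$, which proves (i).
\end{proof}

A first consequence is a uniform condition for the usual product limit.
Suppose that $\Sigma=\int\phi\phi^\top d\nu$ is finite and invertible. The
window of \emph{precision} $\ell\ge0$ is
\begin{equation}\label{eq:precision}
\Gamma=ne^{-2\ell}\,\Sigma,\qquad\text{that is,}\qquad
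\|\Sigma^{-1/2}S_n/n\|\le e^{-\ell}(d/n)^{1/2}.
\end{equation}

\begin{corollary}[Moderate precision]\label{cor:moderate}
Under the conditions of Theorem~\ref{thm:main}, with the window
\eqref{eq:precision},
\[
\|\mu_{n,m}-(P^*)^{\otimes m}\|_{\TV}
\le C\Bigl\{\Bigl(\frac{m\Delta}n\Bigr)^{1/2}+\frac{md\ell}{n}\Bigr\}.
\]
\end{corollary}

\begin{proof}
For $A=n\Sigma$, Markov's inequality gives $\nu(K_A)\ge1-d/n$. Hence
$\Psi_n\ge-2d-d\ell$. Every $A\succeq\Gamma$ satisfies
$F_{n-r}(A)\le(n/2)\log\nu(K_A)$, so Theorem~\ref{thm:main}(ii) yields
$\E\log\{1/\nu(\hK)\}\le C(\Delta+d\ell)/n$. Now combine part (i) with
$\|(P_K^*)^{\otimes m}-(P^*)^{\otimes m}\|_{\TV}
=1-\nu(K)^m\le m\log\{1/\nu(K)\}$.
\end{proof}

\section{Trimming by Leverage}\label{sec:leverage}

The condition $d\ell=o(n)$ supplied by Corollary~\ref{cor:moderate} cannot be
improved in general. To describe the critical case, define the normalized
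leverage
\[
w_n(z)=d^{-1}\phi(z)^\top\Sigma^{-1}\phi(z),\qquad\int w_n\,d\nu=1 .
\]

\begin{assumption}\label{ass:local}
The covariate lies in $\R^s$, and $w_n\to w$ in $L^1(\nu)$, where $w(Z)$ has a
continuous distribution under $\nu$. One of the following holds:
\begin{enumerate}
\item the coordinates of $\phi$ have supports whose largest diameter tends to
zero;
\item $\nu$ has compact support, $\phi$ is a basis of the polynomials of degree
at most $k$, and $\ell=o(k)$.
\end{enumerate}
\end{assumption}

The support condition in (i) holds for the cell indicators of partitions with
vanishing mesh, and for B-splines of fixed order with vanishing knot spacing.

\begin{theorem}[Leverage trimming]\label{thm:leverage}
Let Assumptions~\ref{ass:main} and~\ref{ass:local} hold, with the window
\eqref{eq:precision}. Suppose that $\Delta=o(n)$ and
$d\ell/n\to\gamma\in(0,\infty)$. Let $t_\gamma$ be the unique solution of
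\[
\gamma\,t\,\nu(w\le t)=1,
\]
and put $K_\gamma=\{w\le t_\gamma\}$. Then, for every fixed $m$,
\[
\|\mu_{n,m}-(P^*_{K_\gamma})^{\otimes m}\|_{\TV}\to0 .
\]
The limit differs from $(P^*)^{\otimes m}$ if and only if $\nu(w>1/\gamma)>0$.
\end{theorem}

A region $K$ carries about $d\int_Kw\,d\nu$ of the $d$ restrictions, and each
restriction costs a factor $e^{-\ell}$. The criterion $F_n/n$ therefore reduces
to
\begin{equation}\label{eq:Lgamma}
\Lc_\gamma(K)=\log\nu(K)-\gamma\int_Kw\,d\nu ,
\end{equation}
whose maximizer is $K_\gamma$. The proof is in the Appendix,
\S\,\ref{app:leverage}. For polynomially narrow windows, with
$\ell\asymp\log n$, the critical number of instruments is of order $n/\log n$.

\section{Trimming by Capacity}\label{sec:capacity}

\subsection{Polynomial Instruments}

Let $Z\in\R^s$, and let $\phi$ list the monomials $z^\alpha$ with
$|\alpha|\le k$, ordered by degree and then lexicographically. Put
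\[
d=\binom{k+s}{s},\qquad
L=\sum_{|\alpha|\le k}\alpha_1=\binom{k+s}{s+1}=\frac{dk}{s+1}.
\]
Let $K$ be a bounded Borel set of Lebesgue measure $|K|>0$. Write $T_\alpha(K)$
for the least value of $\sup_K|p|$ over real polynomials of the form
$p=z^\alpha+{}$earlier monomials, and define
\[
\tau_k(K)=\prod_{|\alpha|\le k}T_\alpha(K),\qquad
\cp(K)=\lim_{k\to\infty}\tau_k(K)^{1/L}.
\]
The limit exists by Lemma~\ref{lem:cap}. For $s=1$ it is the logarithmic
capacity, and in general it is the $s$th power of the transfinite diameter
\citep{Zaharjuta}.

For $0<\kappa<1$ and compact $K$ with $\nu(K)>0$, put
\begin{equation}\label{eq:Ckappa}
\Cc_\kappa(K)=\log\nu(K)-\kappa\log\cp(K).
\end{equation}
Measure the distance between sets by $\nu(K\triangle K')$. Let $\Kc_\kappa$ be
the collection of limits, in this distance, of sequences along which
$\Cc_\kappa$ tends to its supremum. We call its members \emph{extremal sets}.

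\subsection{Three Phases}

\begin{theorem}[Capacity trimming]\label{thm:capacity}
Let Assumption~\ref{ass:main} hold, and let $\nu$ have a bounded density $f$ on
$\R^s$. Use the monomial instruments, and suppose that $k\to\infty$,
$\Delta=o(n)$, $\|\Gamma\|^{1/k}\to0$ and $L/n\to\kappa\in[0,\infty]$. Fix $m$.
\begin{enumerate}
\item If $\kappa=0$, then $\|\mu_{n,m}-(P^*)^{\otimes m}\|_{\TV}\to0$.
\item If $0<\kappa<1$, then $\Kc_\kappa$ is nonempty and compact, and the
distance from $\hK$ to $\Kc_\kappa$ tends to zero in probability. The
total-variation distance from $\mu_{n,m}$ to the convex hull of
$\{(P_K^*)^{\otimes m}:K\in\Kc_\kappa\}$ tends to zero. If moreover
$|\{f>0\}|=\infty$, then
\[
\liminf_{n\to\infty}\|\mu_{n,1}-P^*\|_{\TV}>0 .
\]
\item If $\kappa>1$, then $\cp(\hK)$, $|\hK|$ and $\nu(\hK)$ tend to zero in
probability.
\end{enumerate}
\end{theorem}

The proof, in the Appendix, \S\,\ref{app:capacity}, has three parts. A
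triangular factorization identifies the least value of $\frac12\log\det A$,
subject to $K\subset K_A$, with $L\log\cp(K)$ to leading order. An inequality
$\cp(K)\ge c_s|K|$ then locates the collapse at $\kappa=1$. Finally, a
semicontinuity property of capacity rules out finely oscillating trimming sets.

\begin{remark}[Exact conditioning]
The theorem places no lower bound on $\Gamma$. At each $n$ the window may
therefore be as close as we please to the exact constraint $S_n=0$. For one
covariate the transition occurs at $d\asymp n^{1/2}$, and for $s$ covariates at
$d\asymp n^{s/(s+1)}$.
\end{remark}

\section{Studentized Conditioning}\label{sec:student}

A fixed window rewards designs with a small Gram determinant. A window scaled
by the sample Gram matrix $G=\sum_i\phi(Z_i)\phi(Z_i)^\top$ removes the reward.
For $0<\eta\le1$, let
\[
E_n'=\{\det G>0,\ S_n^\top G^{-1}S_n\le d\eta^2\},
\]
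and let $\mu'_{n,m}$ be the corresponding block law.

\begin{theorem}[Studentized windows]\label{thm:student}
Let Assumption~\ref{ass:main} hold, with $n\ge4d$ and $\delta\le1/(4B)$.
Suppose that $\pi_n=\nu^{\otimes n}(\det G>0)$ is positive, and put
\[
\Delta'=d\log(en/d)+n\delta^2+\eta\,(nd)^{1/2}\sup_z|b^\top\phi(z)|
+\log(1/\pi_n).
\]
Then, for $1\le m\le n$ and $0<\eta\le1$,
\[
\|\mu'_{n,m}-(P^*)^{\otimes m}\|_{\TV}\le C(m\Delta'/n)^{1/2}.
\]
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:main}. On $E_n'$ we have
$|b^\top S_n|\le\eta(d\,b^\top Gb)^{1/2}\le\Delta'$. Given covariates with
$\det G>0$, put $v_i=\eta^{-1}G^{-1/2}\phi(Z_i)$. Then
$\sum_iv_iv_i^\top=\eta^{-2}I$, so $D=(1+\eta^{-2})^{-d/2}$ does not depend on
the covariates. Lemma~\ref{lem:window} gives $\Xi\ge e^{-C\Delta'}D$.

Choose $\widehat J$ of size $r$ to maximize $\det(I+\sum_{i\in J}v_iv_i^\top)$,
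breaking ties uniformly. By Lemma~\ref{lem:compress},
\[
\det\Bigl(I+\sum_{i\in\widehat J}v_iv_i^\top\Bigr)^{-1/2}\le(1+n/d)^{d/2}D .
\]
Step~2 now gives $q(u,x)\le e^{C\Delta'-R(x)}$. Steps~3 and~4 apply with the
comparison measure $\nu^{\otimes r}\otimes(P^*)^{\otimes(n-r)}$.
\end{proof}

For polynomial instruments and a covariate with a density, $\pi_n=1$. The
windows $E_n$ and $E_n'$ then approximate the same equation $S_n=0$, yet they
can give different limiting predictions. This is a Borel--Kolmogorov paradox
that survives the large-sample limit. The remedy resembles continuous updating
in the generalized method of moments \citep{HHY}, which is known to behave well
with many moments \citep{NW}.

\begin{remark}[The range $d=o(n)$ is sharp]
Let $Y$ be standard normal and independent of $Z$ under $Q$. The event $E_n'$
restricts only the projection of $(Y_1,\ldots,Y_n)$ onto a $d$-dimensional
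subspace. Hence $\E(Y_1^2\mid E_n')\le1-(1-\eta^2)d/n$. If $\eta\le1/2$ and
$\liminf d/n>0$, Fatou's lemma shows that $\mu'_{n,1}$ cannot converge to $P^*$.
\end{remark}

\section{Closed-Form Illustrations}\label{sec:examples}

\subsection{A Gaussian Reference Law}

Write $\Phi$ for the standard normal distribution function.

\begin{corollary}[Truncated normal prediction]\label{cor:gauss}
Let $Z$ and $Y$ be independent standard normal variables under $Q$, and let
$\phi(z)=(1,z,\ldots,z^{d-1})^\top$. Condition on $\|S_n/n\|\le\eta_n$, where
$\eta_n>0$, $\eta_n^{1/d}\to0$ and $d^2/(2n)\to\kappa\in(0,1)$. Let $a_\kappa$
solve
\[
\frac{2a\,\Phi'(a)}{2\Phi(a)-1}=\kappa .
\]
For fixed $m$, the law $\mu_{n,m}$ converges in total variation to
$Q(\,\cdot\mid|Z|\le a_\kappa)^{\otimes m}$. Under the limit, each covariate
has variance $1-\kappa$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:capacity}(ii) applies with $b=0$. On the line
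$\cp(K)\ge|K|/4$ by Lemma~\ref{lem:volume}, and Chebyshev polynomials give
equality for intervals. Among sets of length $2a$, the interval $[-a,a]$ has
the greatest probability. Hence
\[
\Cc_\kappa(K)\le\log\nu(K)-\kappa\log(|K|/4)\le j(|K|/2),\qquad
j(a)=\log\{2\Phi(a)-1\}-\kappa\log(a/2),
\]
with equality for centred intervals. The function
\[
aj'(a)+\kappa=\frac{2a\Phi'(a)}{2\Phi(a)-1}
=\Bigl\{\int_0^1e^{a^2(1-x^2)/2}dx\Bigr\}^{-1}
\]
decreases strictly from one to zero, so $a_\kappa$ is the unique maximizer of
$j$. Put $K^*=[-a_\kappa,a_\kappa]$. Any maximizing sequence has
$|K_i|\to|K^*|$ and $\nu(K_i)\to\nu(K^*)$. Therefore
$\int_{K_i\triangle K^*}|f-f(a_\kappa)|\,dz\to0$, and $K^*$ is the only
extremal set. Integration by parts gives the variance.
\end{proof}

The truncation points $a_\kappa=3$, $2$ and $1$ correspond to
$\kappa\approx0.027$, $0.226$ and $0.709$.

An exact calculation confirms the variance. Fix $d\ge2$ and $n\ge4d$ with
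$L=d(d-1)/2\le n-r$, and let $\eta\downarrow0$. By Theorem~\ref{thm:main}(iii)
and Lemmas~\ref{lem:cap} and~\ref{lem:volume}, the ratio
$Q^{\otimes n}(E_n)/(\det\Gamma)^{1/2}$ stays bounded. Given the covariates,
$S_n$ is $N(0,G)$, so Fatou's lemma shows that $(\det G)^{-1/2}$ is integrable.
By dominated convergence, the covariates have a limiting density proportional
to $e^{-\|z\|^2/2}(\det G)^{-1/2}$. The determinant is unchanged by a common
translation of the covariates and is homogeneous of degree $2L$. In polar
coordinates this gives
\[
\sum_{i=1}^n(Z_i-\bar Z)^2\sim\chi^2_{\,n-1-d(d-1)/2}.
\]
Thus $d$ restrictions on the residuals remove $d(d-1)/2$ degrees of freedom
from the covariates, in agreement with the limit $1-\kappa$.

\subsection{Cells and Legendre Polynomials}

Take $Y$ standard normal and independent of $Z$, and use the window
\eqref{eq:precision} with $d=o(n)$ and $d\ell/n\to\gamma\in(0,\infty)$.

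First let $Z$ have a continuous, positive and strictly monotone density $f$ on
$[0,1]$, and let $\phi$ indicate $d$ cells of equal length. Then $w=1/f$.
Theorem~\ref{thm:leverage} gives the prediction $Q$ if $\gamma\le\min f$.
Otherwise the least probable cells are emptied, and
$K_\gamma=\{f\ge\gamma\,\nu(K_\gamma)\}$.

Next let $Z$ be uniform on $[-1,1]$, with polynomial instruments and
$\ell=o(d)$. Here $w_n(z)\to2/\{\pi(1-z^2)^{1/2}\}$ almost everywhere
\citep{MNT}, and hence in $L^1(\nu)$ by Scheff\'e's lemma. The predicted
covariate is uniform on $[-a,a]$, where $a=\pi/(\pi^2+4\gamma^2)^{1/2}$.
Trimming occurs for every $\gamma>0$.

\section{Discussion}\label{sec:discussion}

With many instruments, conditioning performs two operations. It tilts the
reference law, as the classical principle predicts, and it selects a region of
covariates on which the restrictions are cheap to satisfy. In our setting,
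Theorem~\ref{thm:main} shows that these two operations account for the whole
block law when $m\Delta=o(n)$. The selected region depends on the instruments
and on the window, so both are part of the predictive model. Studentizing is a
way to remove that dependence.

The main limitation is the structure of the moments. The proofs use linearity
in a scalar residual and a zero target. The lower envelope in
\eqref{eq:envelope} excludes bounded and discrete residuals, so our results do
not contain the finite-partition theorems of \citet{PZa}. We do not claim that
the rate in Theorem~\ref{thm:main}(i) is optimal. For polynomials with
$\ell\asymp k$ the representation holds, but we have not evaluated its
variational problem. Nor have we identified the extremal sets when $s\ge2$.

\clearpage
\setcounter{section}{0}
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
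\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}

\begin{center}{\large\bfseries Appendix}\end{center}

\section*{Notation}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Defined at\\
\midrule
$P^*,\ \nu,\ B$ & projection, its covariate law, envelope constant
 & Assumption~\ref{ass:main}\\
$\phi,\ \Gamma,\ \Delta$ & instruments, window matrix, error scale
 & \eqref{eq:event}, \eqref{eq:Delta}\\
$K_A,\ F_t,\ \Psi_t$ & trimming set, criterion, its supremum & \eqref{eq:F}\\
$r,\ \widehat A,\ \hK$ & $2d-1$, selected matrix, selected set
 & \S\,\ref{sec:setup}\\
$\ell,\ w_n,\ \Lc_\gamma$ & precision, leverage, leverage criterion
 & \eqref{eq:precision}, \S\,\ref{sec:leverage}\\
$L,\ T_\alpha,\ \tau_k$ & degree sum, Chebyshev numbers, their product
 & \S\,\ref{sec:capacity}\\
$\Cc_\kappa,\ \Kc_\kappa$ & capacity criterion, extremal sets
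 & \eqref{eq:Ckappa}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Lemmas~\ref{lem:compress} and~\ref{lem:window}}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:compress} (Compression)}

For $i\in J$, claim (i) follows from $v_iv_i^\top\preceq A_J$. For $i\notin J$,
put $J'=J\cup\{i\}$, so that $\det A_{J'}=(1+v_i^\top A_J^{-1}v_i)\det A_J$.
The $2d$ numbers $v_j^\top A_{J'}^{-1}v_j$, $j\in J'$, sum to at most $d$, so
one of them is at most $1/2$. Deleting that index multiplies the determinant by
at least $1/2$ and leaves a set of size $r$. Maximality of $J$ gives
$1+v_i^\top A_J^{-1}v_i\le2$.

For (ii), the eigenvalues of $A^{-1}A_{\{1,\ldots,N\}}$ are positive and sum to
at most $d+N$. Apply the arithmetic--geometric mean inequality.\qed

\subsection{Proof of Lemma~\ref{lem:window} (Window Probability)}

\noindent\textit{Step 1: upper bound.}
We use Theorem~1.1 of \citet{RV}: if a random vector has independent
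coordinates with densities bounded by $B$, then its orthogonal projection onto
any $d$-dimensional subspace has density at most $(C_0B)^d$ almost everywhere,
with $C_0$ absolute.

Let $\xi$ be an independent standard normal vector in $\R^d$. Then $S+\xi$ is
the image of $(Y_1,\ldots,Y_N,\xi)$ under a matrix $M$ with
$MM^\top=I+\sum_iv_iv_i^\top$. Its density is therefore at most $(C_0B)^dD$,
and this holds everywhere because the density is continuous. Evaluating it at
$-a$ gives
\begin{equation}\label{eq:soft}
\E\,e^{-\|a+S\|^2/2}\le C_1^d\,D,
\end{equation}
with $C_1$ depending only on $B$. Thus
$\Pb(\|a+S\|^2\le d)\le(C_1e^{1/2})^dD$. This argument used only that the
densities are bounded by $B$. By \eqref{eq:envelope} and \eqref{eq:mgf}, the
densities tilted by $e^{-\beta_iy}$ are also bounded by $B$, and the product of
their normalizing constants is at most $e^{CN\delta^2}$. The upper bound
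follows.

\medskip\noindent\textit{Step 2: a Gaussian component.}
Put $\sigma^2=1/(2B)$ and $p=(\pi/B)^{1/2}/(2B)$. The lower envelope in
\eqref{eq:envelope} is $2p$ times the $N(0,\sigma^2)$ density, so $p\le1/2$.
Each $Y_i$ can therefore be drawn from $N(0,\sigma^2)$ with probability $p$,
and otherwise from a law with mean zero and variance at most $C$. Let $U$ be
the random set of indices using the Gaussian component, and put
\[
A_U=I+\sigma^2\sum_{i\in U}v_iv_i^\top,\qquad S'=\sum_{i\notin U}Y_iv_i .
\]
Integrating out the Gaussian variables gives
\begin{equation}\label{eq:gaussint}
\E\bigl(e^{-\|S\|^2/2}\mid U,S'\bigr)
=(\det A_U)^{-1/2}e^{-S'^\top A_U^{-1}S'/2}
\ge D\,e^{-S'^\top A_U^{-1}S'/2}.
\end{equation}

By Lemma~\ref{lem:compress}(i) there is a fixed set $J$, of size at most $r$,
with $\sigma^2v_i^\top A_J^{-1}v_i\le1$ for all $i$; if $N<r$, take all the
indices. Condition on $U\supset J$, an event of probability at least $p^{2d}$.
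For $i\notin J$ let $t_i=\sigma^2v_i^\top A_{U\setminus\{i\}}^{-1}v_i$. Then
$t_i\le1$, and $t_i$ is independent of the event $i\in U$. On that event,
\[
\sigma^2v_i^\top A_U^{-1}v_i=\frac{t_i}{1+t_i}\ge\frac{t_i}2 .
\]
The left sides sum to at most $d$ over $i\in U$. Hence
$p\sum_{i\notin J}\E t_i\le2d$. Since the variables outside $U$ are centred
and independent,
\[
\E\,S'^\top A_U^{-1}S'\le C\,\E\sum_{i\notin U}t_i\le Cd .
\]
Jensen's inequality in \eqref{eq:gaussint}, followed by removal of the
conditioning, gives $\E e^{-\|S\|^2/2}\ge C_2^{-d}D$, with $C_2$ depending only
on $B$.

\medskip\noindent\textit{Step 3: the hard window and the tilt.}
Apply Step~2 to the vectors $t^{1/2}v_i$ with $t\ge1$. This gives
$\E e^{-t\|S\|^2/2}\ge(C_2t^{1/2})^{-d}D$. Using \eqref{eq:soft},
\begin{align*}
\Pb(\|S\|^2\le d)
&\ge\E e^{-t\|S\|^2/2}-e^{-(t-1)d/2}\,\E e^{-\|S\|^2/2}\\
&\ge\bigl\{(C_2t^{1/2})^{-d}-(C_1e^{-(t-1)/2})^d\bigr\}D .
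\end{align*}
Fix $t$ so large that $C_1e^{-(t-1)/2}\le(2C_2t^{1/2})^{-1}$. Then
$\Pb(\|S\|^2\le d)\ge e^{-Cd}D$. Finally, the Cauchy--Schwarz inequality gives
\[
\Pb(\|S\|^2\le d)^2\le
\E\bigl[e^{-R}\ind\{\|S\|^2\le d\}\bigr]\;
\E\bigl[e^{R}\ind\{\|S\|^2\le d\}\bigr].
\]
Step~1 bounds the last factor, and the lower bound follows.\qed

\section{Proof of Theorem~\ref{thm:leverage} (Leverage Trimming)}
\label{app:leverage}

Replacing $\phi$ by $\Sigma^{-1/2}\phi$ changes neither the moment event nor the
criterion. We therefore take $\Sigma=I$, and identify $u\in\R^d$ with the
function $u^\top\phi\in L^2(\nu)$. Since $\Delta=o(n)$, we have $d=o(n)$ and
$\ell\to\infty$.

\medskip\noindent\textit{Step 1: an upper bound for the criterion.}
Let $A\succeq\Gamma$ have eigenvalues $a_j\ge ne^{-2\ell}$. Let $t_j\in[0,1]$
be the diagonal entries of $\int_{K_A}\phi\phi^\top d\nu$ in an orthonormal
eigenbasis of $A$. Then $\sum_jt_j=d\int_{K_A}w_n\,d\nu$, and the definition of
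$K_A$ gives $\sum_jt_j/a_j\le1$. Using $\log x\ge-1/x$ with $x=a_j/d$,
\[
\log\det(\Gamma^{-1}A)\ge\sum_jt_j\log\frac{a_j}{ne^{-2\ell}}
\ge\sum_jt_j\Bigl(2\ell-\log\frac nd-\frac d{a_j}\Bigr)
\ge2d\ell\int_{K_A}w_n\,d\nu-\Delta .
\]
Thus, uniformly in $A$,
\begin{equation}\label{eq:levupper}
n^{-1}F_{n-r}(A)\le(1-r/n)\log\nu(K_A)-\gamma\int_{K_A}w\,d\nu+o(1).
\end{equation}

\medskip\noindent\textit{Step 2: instruments that are small on a set.}
Fix a compact set $K$, an open set $O\supset K$ and $\varepsilon\in(0,1)$. We
claim that, for large $n$, the span of the instruments has a subspace $\Vc$
with
\begin{equation}\label{eq:subspace}
\frac{d-\dim\Vc}d\le\int_Ow_n\,d\nu+(s+2)\varepsilon,\qquad
\int_Kp^2\,d\nu\le e^{-2\ell}\int p^2\,d\nu\quad(p\in\Vc).
\end{equation}

Under Assumption~\ref{ass:local}(i), let $\Vc$ be spanned by those original
basis functions whose supports miss $K$. For large $n$ the remaining basis
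functions are supported in $O$. An orthonormal basis of their span has squares
summing pointwise to at most $dw_n$. Integrating over $O$ shows that there are
at most $d\int_Ow_n\,d\nu$ of them.

Under Assumption~\ref{ass:local}(ii), the matrix $\int_{O^c}\phi\phi^\top d\nu$
has eigenvalues in $[0,1]$ with sum $d\int_{O^c}w_n\,d\nu$. At least
$d(\int_{O^c}w_n\,d\nu-\varepsilon)$ of them are at least $\varepsilon$. On the
span of the corresponding eigenvectors,
$\int_{O^c}p^2d\nu\ge\varepsilon\int p^2d\nu$. Let $\Vc_0$ be the intersection
of this span with the polynomials of degree at most $(1-\varepsilon)k$. For
large $k$ the intersection loses at most $(s+1)\varepsilon d$ dimensions.

By the Weierstrass theorem there is a fixed nonzero polynomial $p_0$, of degree
at most some $k_0\ge1$, with $|p_0|\le1/2$ on $K$ and $p_0\ge1$ on
$\operatorname{supp}\nu\setminus O$. Put $j=\lfloor\varepsilon k/k_0\rfloor$
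and $\Vc=p_0^{\,j}\,\Vc_0$. This space has the same dimension as $\Vc_0$ and
consists of polynomials of degree at most $k$. For $p\in\Vc_0$,
\[
\int_K(p_0^{\,j}p)^2d\nu\le4^{-j}\int p^2d\nu
\le\frac{4^{-j}}\varepsilon\int_{O^c}p^2d\nu
\le\frac{4^{-j}}\varepsilon\int(p_0^{\,j}p)^2d\nu .
\]
Since $\ell=o(k)$, this proves \eqref{eq:subspace}.

\medskip\noindent\textit{Step 3: a lower bound for the optimum.}
Let $M$ be the orthogonal projection onto $\Vc$, and take
$A=ne^{-2\ell}M+n(I-M)\succeq\Gamma$. By \eqref{eq:subspace},
$\int_K\phi^\top A^{-1}\phi\,d\nu\le d/n$, so $\nu(K_A)\ge\nu(K)-d/n$. Also
$\frac12\log\det(\Gamma^{-1}A)=\ell(d-\dim\Vc)$. Let $n\to\infty$ and then
$\varepsilon\downarrow0$. By regularity of $\nu$ and $w\,d\nu$, we may let $K$
and $O$ approximate $K_\gamma$. This gives
\begin{equation}\label{eq:levlower}
\liminf_{n\to\infty}n^{-1}\Psi_n\ge\Lc_\gamma(K_\gamma).
\end{equation}

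\medskip\noindent\textit{Step 4: stability.}
The function $t\,\nu(w\le t)$ is continuous, runs from zero to infinity, and is
strictly increasing where positive. Hence $t_\gamma$ exists and is unique.
Theorem~\ref{thm:main}(ii), \eqref{eq:levupper} and \eqref{eq:levlower} show
first that $\nu(\hK)$ is bounded away from zero with probability tending to
one. They then give $\Lc_\gamma(\hK)\ge\Lc_\gamma(K_\gamma)-o_\Pb(1)$.

For any $K$, concavity of the logarithm and the identity
$1/\nu(K_\gamma)=\gamma t_\gamma$ give
\[
\Lc_\gamma(K)-\Lc_\gamma(K_\gamma)
\le\gamma\int(\ind_K-\ind_{K_\gamma})(t_\gamma-w)\,d\nu
=-\gamma\int_{K\triangle K_\gamma}|t_\gamma-w|\,d\nu .
\]
As $\nu(w=t_\gamma)=0$, it follows that $\nu(\hK\triangle K_\gamma)\to0$ in
probability. The convergence of $\mu_{n,m}$ follows from
Theorem~\ref{thm:main}(i) and the elementary bound
\begin{equation}\label{eq:setTV}
\|(P_K^*)^{\otimes m}-(P_{K'}^*)^{\otimes m}\|_{\TV}
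\le m\,\nu(K\triangle K')/\nu(K').
\end{equation}
Finally, $\nu(K_\gamma)=1$ exactly when $t_\gamma=1/\gamma$, that is, when
$\nu(w\le1/\gamma)=1$.\qed

\section{Proof of Theorem~\ref{thm:capacity} (Capacity Trimming)}
\label{app:capacity}

We use two classical inequalities. The first is due to \citet{Polya}: a real
monic polynomial of degree $j$ satisfies $\sup_E|p|\ge(|E|/4)^j$ on every set
$E\subset\R$ of positive finite measure.

The second is the Remez inequality of \citet{BG}: if $E$ occupies a fraction at
least $\theta$ of a convex body in $\R^s$, and $p$ has degree at most $N$, then
the supremum of $|p|$ on the body is at most $(4s/\theta)^N\sup_E|p|$. For
$p(z)=\sum_\alpha c_\alpha(z-x)^\alpha$, put
$\|p\|_{x,\rho}=\sum_\alpha|c_\alpha|\rho^{|\alpha|}$. This norm dominates the
supremum of $|p|$ on the cube $x+[-\rho,\rho]^s$. By expansion in Chebyshev
polynomials, it exceeds that supremum by at most a factor exponential in $N$.
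Hence there is $H=H(s,\theta)\ge2$ such that
\begin{equation}\label{eq:remez}
\|p\|_{x,\rho}\le H^N\sup_E|p|
\end{equation}
whenever $E$ occupies a fraction at least $\theta$ of that cube.

\subsection{Three Properties of Capacity}

In this subsection $K$ and $K_i$ are bounded Borel sets of positive measure.
The existence of the limit below is due to \citet{Zaharjuta}. We include an urn
argument, similar to a coupling of \citet{Chen}, because we need the inequality
at every degree.

\begin{lemma}[Ellipsoids and capacity]\label{lem:cap}
The limit defining $\cp(K)$ exists, and $\tau_k(K)\ge\cp(K)^L$ for all
$k\ge1$. If $A$ is positive definite and $K\subset K_A$, then
$\det A\ge\tau_k(K)^2$. Conversely, there is $A$ with
\[
K\subset K_A,\qquad\det A=d^d\tau_k(K)^2,\qquad A\succeq H_K^{-2k}I,
\]
where $H_K$ does not depend on $k$.
\end{lemma}

\begin{proof}
The monomial order is compatible with multiplication, so
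$T_{\alpha+\alpha'}\le T_\alpha T_{\alpha'}$. Let $m_j$ be the average of
$\log T_\alpha$ over $|\alpha|=j$. Consider a P\'olya urn started with one ball
of each of $s$ colours. The colour counts in any $j$ specified draws are
uniform on $\{|\alpha|=j\}$. Splitting $i+j$ draws into two groups gives
$m_{i+j}\le m_i+m_j$, so $m_j/j$ converges to its infimum. Now $m_0=0$ and
$\sum_{|\alpha|\le k}|\alpha|=sL$. Thus $(sL)^{-1}\log\tau_k$ is a weighted
average of the $m_j/j$, in which the weight of each fixed $j$ tends to zero.
This proves the first assertion.

Factor $A=M\Lambda M^\top$, with $M$ unit lower triangular and $\Lambda$
diagonal. The coordinates $p_\alpha$ of $M^{-1}\phi$ have the form
$z^\alpha+{}$earlier monomials, and
$\phi^\top A^{-1}\phi=\sum_\alpha p_\alpha^2/\Lambda_\alpha$. If
$K\subset K_A$, then $\Lambda_\alpha\ge\sup_Kp_\alpha^2\ge T_\alpha^2$, so
$\det A\ge\tau_k^2$.

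Conversely, choose $p_\alpha$ attaining $T_\alpha$ and put
$\Lambda_\alpha=dT_\alpha^2$. The resulting $A$ has the stated determinant, and
$K\subset K_A$. For $u\in\R^d$, the Cauchy--Schwarz inequality gives
$u^\top Au\ge\sup_K(u^\top\phi)^2$. Apply \eqref{eq:remez} on a cube
$[-\rho,\rho]^s\supset K$ with $\rho\ge1$. It shows that this supremum is at
least $H_K^{-2k}\|u\|^2$.
\end{proof}

The next lemma is a several-variable form of P\'olya's inequality; see
\citet{BJZ} for comparisons of volume with other capacities. The first power of
$|K|$ is what fixes the threshold $\kappa=1$.

\begin{lemma}[Volume and capacity]\label{lem:volume}
There is $c_s>0$, depending only on $s$, such that $\cp(K)\ge c_s|K|$. One may
take $c_1=1/4$.
\end{lemma}

\begin{proof}
Define $T'_\alpha$ and $\tau'_k$ as before, but as infima for the pure
lexicographic order with $z_s$ most significant. The triangular factorization
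in Lemma~\ref{lem:cap} works in this order too. Applying it to the matrix
constructed there gives $\tau_k'\le d^{d/2}\tau_k$. Since $d\log d=o(L)$, it
suffices to prove
\[
\tau'_k(K)\ge(c_s|K|)^L\qquad(k\ge0).
\]
The case $k=0$ is trivial, and the case $s=1$ is P\'olya's inequality. We argue
by induction on $s$.

For $t>0$, let $K^t\subset\R^{s-1}$ be the set of points whose fibre in $K$ has
length at least $t$. Put $a(t)=|K^t|$, so that $|K|=\int_0^\infty a(t)\,dt$. We
use only levels with $a(t)>0$. A monic polynomial with leading exponent
$(\alpha',j)$ equals $z_s^jp_0(z')$ plus lower powers of $z_s$, where $p_0$ is
monic with leading exponent $\alpha'$. P\'olya's inequality on each fibre gives
\[
T'_{(\alpha',j)}(K)\ge(t/4)^j\,T'_{\alpha'}(K^t).
\]
Define two probability vectors on $\{0,\ldots,k\}$ by
\[
x_j=L^{-1}\sum_{|\alpha|\le k,\ \alpha_s=j}\alpha_s,\qquad
y_j=L^{-1}\sum_{|\alpha|\le k,\ \alpha_s=j}\alpha_1 .
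\]
For any levels $t_0,\ldots,t_k$, the induction hypothesis yields
\begin{equation}\label{eq:levels}
V:=\frac4{c_{s-1}}\,\tau_k'(K)^{1/L}\ge\prod_{j=0}^kt_j^{x_j}\,a(t_j)^{y_j}.
\end{equation}

The uniform law on $\{|\alpha|\le k\}$ is Dirichlet--multinomial with $s+1$
unit parameters. Its moments show that $x$ has mean $1+2(k-1)/(s+2)$ and $y$
has mean $(k-1)/(s+2)$. The means differ by at least $k/(s+2)$, so
\[
\vartheta=\sum_j(x_j-y_j)_+\ge1/(s+2).
\]
Put $g(t)=ta(t)\le|K|$. In \eqref{eq:levels}, take $t_j=t$ where $x_j>y_j$ and
$t_j=t'$ elsewhere. For some $\bar y\in[0,1]$ this gives
\[
V\ge(t/t')^{\vartheta}\,g(t)^{\bar y}g(t')^{1-\bar y}.
\]
Choose $t_*$ with $g(t_*)\ge\frac12\sup g$, and use the pairs $(t,t_*)$ and
$(t_*,t)$. We obtain $g(t)\le2V\min(t/t_*,t_*/t)^{\vartheta}$ for all $t$.
Hence $|K|=\int g(t)\,dt/t\le4(s+2)V$, which completes the induction.
\end{proof}

The last lemma concerns weak limits. It is related to the theory of carriers of
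measures \citep{ST}, and its proof is a propagation-of-smallness argument
\citep[cf.][]{Vessella}.

\begin{lemma}[Semicontinuity]\label{lem:lsc}
Suppose that $\ind_{K_i}\to g$ weak-$*$ in $L^\infty(\R^s)$, and let $\nu$ be a
probability measure with a density. For $0<\varepsilon<\nu(g>0)$ there is a
compact set $F$ with
\[
\nu(F)\ge\nu(g>0)-\varepsilon,\qquad\cp(F)\le\liminf_{i\to\infty}\cp(K_i).
\]
\end{lemma}

\begin{proof}
By the Lebesgue differentiation theorem, there are $\theta,\rho_0>0$ and a
compact $F$ of the required probability with the following property. For every
$x\in F$ and $\rho\le\rho_0$, the average of $g$ over $x+[-\rho,\rho]^s$ is at
least $2\theta$. Let $H=H(s,\theta)$ and $\rho_j=\rho_0H^{-2j}$, and fix $j_0$.
For fixed $\rho$, the cube averages of $\ind_{K_i}$ are equicontinuous in $x$,
so they converge uniformly on $F$. For large $i$, therefore, $K_i$ occupies a
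fraction at least $\theta$ of every cube with centre in $F$ and radius $\rho_j$,
$0\le j\le j_0$.

Fix such an $i$, a point $x\in F$ and a polynomial $p$ with $|p|\le1$ on $K_i$.
Put $M_j=\max(1,\|p\|_{x,\rho_j})$. By \eqref{eq:remez}, $M_0\le H^{\deg p}$.
For $j<j_0$, split the Taylor expansion of $p$ about $x$ after degree
$N=\lfloor\log M_j/\log H^2\rfloor$. At radius $\rho_{j+1}$ the tail has norm at
most $M_jH^{-2(N+1)}\le1$. The head is therefore bounded by $2$ on the part of
$K_i$ in that cube. By \eqref{eq:remez}, its norm is at most
$2H^N\le2M_j^{1/2}$. Thus $M_{j+1}\le3M_j^{1/2}$, and iteration gives
\[
|p(x)|\le M_{j_0}\le9H^{2^{-j_0}\deg p}.
\]
Consequently $T_\alpha(F)\le9H^{2^{-j_0}|\alpha|}\,T_\alpha(K_i)$ for every
$\alpha$, and so $\cp(F)\le H^{s2^{-j_0}}\cp(K_i)$. Let $i\to\infty$ and then
$j_0\to\infty$.
\end{proof}

\subsection{Completion of the Proof}

Put $\kappa_n=L/n$ and $c=c_s/\sup f$. Lemma~\ref{lem:volume} gives
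\begin{equation}\label{eq:capnu}
\cp(K)\ge c_s|K|\ge c\,\nu(K).
\end{equation}
Each $K_A$ is compact, because $\phi$ contains the linear monomials. By
Lemma~\ref{lem:cap}, $\frac12\log\det\widehat A\ge L\log\cp(\hK)$.

Fix a compact $K$ with $\nu(K)>0$. Since $\|\Gamma\|^{1/k}\to0$, the matrix that
Lemma~\ref{lem:cap} constructs for $K$ dominates $\Gamma$ for large $n$. It
therefore gives a lower bound for $\Psi_n$. Insert both bounds in
Theorem~\ref{thm:main}(ii). The terms $\log\det\Gamma$ cancel, leaving
\begin{equation}\label{eq:compare}
(1-r/n)\log\nu(\hK)-\kappa_n\log\cp(\hK)
\ge\log\nu(K)-\kappa_n\{\log\cp(K)+o(1)\}-o_\Pb(1).
\end{equation}
By \eqref{eq:capnu}, the left side is at most
\begin{equation}\label{eq:coercive}
(1-r/n-\kappa_n)\log\nu(\hK)-\kappa_n\log c .
\end{equation}

\medskip\noindent\textit{Part (i).}
If $\kappa=0$, then \eqref{eq:compare} and \eqref{eq:coercive} give
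$\log\nu(\hK)\ge\log\nu(K)-o_\Pb(1)$. As $K$ is arbitrary, $\nu(\hK)\to1$ in
probability. Apply Theorem~\ref{thm:main}(i) and \eqref{eq:setTV}.

\medskip\noindent\textit{Part (ii).}
By \eqref{eq:capnu}, $\Cc^*=\sup\Cc_\kappa$ is finite. The same inequality
shows that, on the sets with $\Cc_\kappa\ge\Cc^*-1$, both $\log\nu(K)$ and
$\log\cp(K)$ are bounded. In particular these sets satisfy
\begin{equation}\label{eq:bounds}
\nu(K)\ge v_0>0,\qquad|K|\le V_0<\infty .
\end{equation}

Let $(K_i)$ be a maximizing sequence. Along a subsequence, $\ind_{K_i}\to g$
weak-$*$, with $0\le g\le1$, and $\cp(K_i)\to c_\infty\in(0,\infty)$. Then
$\Cc^*=\log\int g\,d\nu-\kappa\log c_\infty$. On the other hand,
Lemma~\ref{lem:lsc} gives $\Cc^*\ge\log\nu(g>0)-\kappa\log c_\infty$. Hence
$\nu(g>0)\le\int g\,d\nu$, so $g$ is $\nu$-almost everywhere the indicator of a
set $K_\infty$. Weak convergence now gives $\nu(K_i\triangle K_\infty)\to0$.
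Thus every maximizing sequence has a convergent subsequence. It follows that
$\Kc_\kappa$ is nonempty and, by a diagonal argument, compact. It also follows
that the distance from $K$ to $\Kc_\kappa$ tends to zero as
$\Cc_\kappa(K)\to\Cc^*$.

By \eqref{eq:capnu}--\eqref{eq:coercive}, $\log\nu(\hK)$ and $\log\cp(\hK)$ are
bounded with probability tending to one. Then \eqref{eq:compare} gives
$\Cc_\kappa(\hK)\to\Cc^*$ in probability, so $\hK$ approaches $\Kc_\kappa$. The
assertion about $\mu_{n,m}$ follows from Theorem~\ref{thm:main}(i) and
\eqref{eq:setTV}, on replacing $\hK$ by the nearest member of a fine finite net
in $\Kc_\kappa$.

Suppose now that $|\{f>0\}|=\infty$. By Fatou's lemma, each extremal set,
intersected with $\{f>0\}$, satisfies \eqref{eq:bounds}. Choose $\varepsilon>0$
so small that $F=\{f\ge\varepsilon\}$ has $|F|\ge2V_0/v_0$. The function
$\ind_F/f$ takes values in $[0,1/\varepsilon]$ and has mean $|F|$ under $\nu$.
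Under $\nu(\,\cdot\mid K)$, with $K$ extremal, its mean is
$|K\cap F|/\nu(K)\le|F|/2$. Every mixture of the laws $P_K^*$,
$K\in\Kc_\kappa$, is therefore at distance at least $\varepsilon|F|/2$ from
$P^*$.

\medskip\noindent\textit{Part (iii).}
In \eqref{eq:compare}, take $K$ to be a cube of small side $\rho$, centred at a
Lebesgue point where $f>0$. Then $\nu(K)\asymp\rho^s$. Also
$\cp(K)=\rho^s\cp([0,1]^s)$, because $T_\alpha$ is translation invariant and
homogeneous of degree $|\alpha|$. Discard the nonpositive first term of
\eqref{eq:compare} and divide by $\kappa_n$. This gives
\[
-\log\cp(\hK)\ge(1-1/\kappa)\,s\log(1/\rho)-c'-o_\Pb(1),
\]
where $c'$ does not depend on $\rho$. Since $\rho$ is arbitrary, $\cp(\hK)\to0$
in probability. The other two limits follow from \eqref{eq:capnu}.\qed

\end{document}
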